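# Efficient Estimation for Logistic Regression with Multiple Competing Rare Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Huang & Wang (2025) show that a logistic model with one major class and several rare classes can be fitted efficiently one rare class at a time, with the major class down-sampled. We ask what survives if the rare classes compete for observations in an unknown way. We keep the logistic law of each rare class against the major class, and leave the extreme value dependence among the rare classes unspecified. For Gaussian features, any competition sends the global, pairwise and subsampled estimators to a common wrong limit. Nevertheless, all slopes can be estimated from linear moment equations, at the same rate and under the same down-sampling condition. This needs no smoothness of the dependence or of the feature density. For bounded features and smooth dependence, the new estimator comes arbitrarily close to the semiparametric efficiency bound. For Gaussian features and a correct logistic model, we determine exactly which functionals pay for this robustness. Translations and rotations of the configuration of slopes are free, while the distance between any two slopes is not.

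## 1. Introduction

This paper concerns classification data with one major class and $K\ge2$ rare classes. Extending Wang (2020), Li et al. (2025) analyze the multi-class logistic model for such data. They find that the global maximum likelihood estimator (GMLE) has a block-diagonal asymptotic covariance. They also show that nothing is lost by the pairwise estimator (PMLE), which fits each rare class against the major class as in Begg & Gray (1984), or by its subsampled version (SPMLE).

In their example, the rare classes are the plates of eight car models and the major class is image background. Two similar plates may respond to the same unrecorded features. An image that would receive the first label if it were the only option may then receive the second when both are available. The logistic model excludes such competition, because the odds of a rare class against the background do not depend on which other classes exist.

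Rarity does not make this effect negligible. If two latent scores tend to be extreme together, competition affects a fixed share of the rare observations, however few they are. Deleting the observations of the other classes, as the PMLE does, is then different from removing those classes. We therefore ask whether the coefficients of the pairwise problems can still be estimated under unknown competition, and at what price.

Competition is usually specified parametrically, for example by the nested logit model in the generalized extreme value (GEV) family of McFadden (1978). Menzel (2021) uses nested models to approximate that whole family. Semiparametric work allows more general errors and estimates slopes up to a normalization. It relies on kernel smoothing (Lee, 1995; Ahn et al., 2018), rank ordering (Fox, 2007) or moment inequalities (Shi et al., 2018). Ackerberg et al. (2020) give closed-form estimators that are partly efficient.

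Closest in idea are Lee & Lewbel (2013) and Allen & Rehbeck (2019). They obtain identification from the fact that choice probabilities form the gradient of an expected maximum. This is the Williams–Daly–Zachary theorem (McFadden, 1981; Sørensen & Fosgerau, 2020), and our identity (4) is an instance of it. To our knowledge, neither an estimator with the parametric rate under arbitrary nonsmooth GEV dependence nor the corresponding efficiency bound was known.

We obtain both. The large major class lets us reweight the sample so that it imitates Lebesgue measure, with an error below the noise level of the rare classes. Integration by parts then turns the gradient identity into moment equations that are linear in the slopes. We prove that these equations exhaust the information in the model.

Section 2 presents the model and five theorems. Section 3 works out two examples, and Section 4 concludes. The proofs are in Appendix A.

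## 2. The Asymptotic Theory

### 2.1. Model Setup and Rare Class Competition

Let $(Y_i,X_i)$, $1\le i\le N$, be independent copies of $(Y,X)\in\{0,\dots,K\}\times\mathbb R^p$, with $p$ and $K$ fixed. Write $a_{ik}=I(Y_i=k)$. The slopes $\beta_1,\dots,\beta_K\in\mathbb R^p$ are distinct and are stacked in $B\in\mathbb R^{pK}$. Sums over $k$ run from $1$ to $K$.

Let $\mathbb W$ be the probability simplex in $\mathbb R^K$. For $w\in\mathbb W$, let $C_k^w$ be the set of $x$ at which $k$ is the smallest index maximizing $w_je^{\beta_j^\top x}$. For an unknown finite measure $H$ on $\mathbb W$, define
$$
\lambda_k^w(x)=w_ke^{\beta_k^\top x}I(x\in C_k^w),\qquad \lambda_k=\int\lambda_k^w\,dH(w),\qquad \Lambda=\sum_k\lambda_k. \tag{1}
$$
The model is
$$
P(Y=k\mid X=x)=\frac{e^{\alpha_N}\lambda_k(x)}{1+e^{\alpha_N}\Lambda(x)},\qquad 1\le k\le K. \tag{2}
$$

This is the GEV model with the major class in its own nest. The label is the index of the largest of the scores $\zeta_0$ and $\alpha_N+\beta_k^\top x+\zeta_k$, where $\zeta_0$ is an independent standard Gumbel variable. The vector $(\zeta_1,\dots,\zeta_K)$ has distribution function $\exp\{-V(-t)\}$, with
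$$
V(v)=\int\max_k w_ke^{v_k}\,dH(w).
$$
Every multivariate extreme value law with unit-scale Gumbel margins has this form (de Haan & Resnick, 1977).

If class $k$ were the only rare class, it would follow a two-class logistic regression with slope $\beta_k$, whatever $H$ is. When $H$ puts mass $e^{\beta_{k0}}$ on the $k$th vertex of $\mathbb W$ and no mass elsewhere, we have $\lambda_k=e^{\beta_{k0}+\beta_k^\top x}$. This is the model of Li et al. (2025), which we call the *logistic case*. Mass away from the vertices represents competition.

We down-sample as the SPMLE does. Let $b_i$ be independent Bernoulli variables with mean $\pi_N\in(0,1]$. Put $R_i=1$ if $Y_i\neq0$ or $b_i=1$, and $R_i=0$ otherwise. The choice $\pi_N=1$ keeps all the data. Write
$$
n=Ne^{\alpha_N},\qquad m=N\pi_N,\qquad \varepsilon=n/m.
$$
We treat $\alpha_N$ as given, since a constant shift is absorbed by $H$. Our conditions are as follows.

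- **(C1)** $\alpha_N\to-\infty$, $n\to\infty$ and $\varepsilon\to0$.
- **(C2)** $X$ has a density $f$ that is bounded away from zero on compact subsets of a known nonempty open set $\mathcal X$.
- **(C3)** No nontrivial linear combination of $\lambda_1,\dots,\lambda_K$ vanishes almost everywhere on $\mathcal X$.

Condition (C1) is exactly the rate condition of Theorem 2.3 in Li et al. (2025). In (C2), a single ball suffices.

### 2.2. The Likelihood Estimators under Competition

We first examine the three existing estimators.

**Theorem 2.1.** *Assume (C1), $X\sim N(0,I_p)$ and $q_k=E\lambda_k(X)>0$ for all $k$. The slopes of the GMLE, PMLE and SPMLE converge in probability to the same limits $\beta_k^\dagger$. There are constants $\omega_{jk}=\omega_{kj}\ge0$ such that*
$$
q_k(\beta_k^\dagger-\beta_k)=\sum_{j\ne k}\omega_{jk}(\beta_k-\beta_j). \tag{3}
$$
*Moreover, $\beta_k^\dagger=\beta_k$ for all $k$ if and only if we are in the logistic case.*

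The proof is in Appendix A.1. Equation (3) says that competing classes repel each other along the line joining their slopes. Since the three estimators share this bias, close agreement among them does not indicate that it is absent.

### 2.3. A Linear Moment Identity

The way out is the identity
$$
\nabla\Lambda(x)=\sum_k\lambda_k(x)\beta_k\qquad\text{for almost every }x. \tag{4}
$$
It involves $H$ only through the observable odds. For a vector field $F:\mathbb R^p\to\mathbb R^p$, write $\mathcal A_kF=\operatorname{div}F+\beta_k^\top F$. A *test field* is a smooth $F$ with compact support in $\mathcal X$.

**Theorem 2.2.** *For every $H$ and every test field $F$,*
$$
\sum_k\int\lambda_k\,\mathcal A_kF\,dx=0. \tag{5}
$$
*Under (C3), these equations determine $B$. Condition (C3) holds in the logistic case. It also holds for every $H$ if the slopes are affinely independent and no $\lambda_k$ vanishes almost everywhere on $\mathcal X$.*

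The proof is in Appendix A.2. The slopes are identified together with their scale, without exclusion restrictions or large support. When $K\le p+1$, almost every $B$ has affinely independent slopes.

### 2.4. Subsample-Based Balanced Moment Estimation

Removing derivatives by integration by parts is familiar from Stoker (1986) and Hyvärinen (2005). The difficulty here is that (5) is an integral against Lebesgue measure, while both $f$ and $\lambda_k$ may be discontinuous. We use balancing weights, following Zubizarreta (2015) and Hirshberg & Wager (2021).

Choose test fields $F_1,F_2,\dots$ such that every test field is a $C^1$ limit of their linear combinations, with supports in a common compact subset of $\mathcal X$. Such a sequence exists by separability. Fix $J$, and let $S$ be the union of the supports of $F_1,\dots,F_J$.

Let $\mathcal C$ be the family of intersections of at most $p+2K(K-1)$ open or closed half-spaces, including $\mathbb R^p$. For a signed measure $\mu$, put $\|\mu\|_{\mathcal C}=\sup_{C\in\mathcal C}|\mu(C)|$. The estimator is computed in three stages.

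First, give a weight $\gamma_i$ to each retained observation in $S$, and set the other weights to zero. With $\nu=m^{-1}\sum_i\gamma_i\delta_{X_i}$, the weights solve
$$
\text{minimize }\sum_i\gamma_i^2\quad\text{subject to}\quad\|\nu-\mathrm{Leb}_S\|_{\mathcal C}\le(mn)^{-1/4}. \tag{6}
$$
This is a quadratic program with polynomially many linear constraints. Put $\mu_k=n^{-1}\sum_i\gamma_ia_{ik}\delta_{X_i}$.

Second, compute a pilot that converts probabilities into odds. Let $M$ be a known bound on $\max_k\|\beta_k\|$ and $H(\mathbb W)$. Among the functions $\Lambda'$ of the form (1) that obey this bound, let $\widetilde\Lambda$ minimize
$$
\Big\|\sum_k\mu_k-\frac{\Lambda'}{1+\varepsilon\Lambda'}\,\nu\Big\|_{\mathcal C} \tag{7}
$$
to within $1/n$.

Third, form the $J$ moments
$$
U_j(B')=\sum_k\int(\operatorname{div}F_j+\beta_k'^\top F_j)(1+\varepsilon\widetilde\Lambda)\,d\mu_k.
$$
They are affine in $B'$, say $U(B')=U(0)+\widehat GB'$. Let $\check B$ minimize $\|U\|$, and let
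$$
\widehat\Omega_{jl}=n^{-1}\sum_{i,k}\gamma_i^2a_{ik}\,\mathcal A_kF_j(X_i)\,\mathcal A_kF_l(X_i),
$$
with $\mathcal A_k$ evaluated at $\check B$. With $\widehat W=(\widehat\Omega+I_J/J)^{-1}$, the *balanced moment estimator* (BME) is
$$
\widehat B=-(\widehat G^\top\widehat W\widehat G)^{-1}\widehat G^\top\widehat W\,U(0).
$$

The population counterparts are defined, for $u=(u_1,\dots,u_K)\in\mathbb R^{pK}$, by
$$
(Gu)_j=\sum_k\int\lambda_ku_k^\top F_j\,dx,\qquad \Omega_{jl}=\sum_k\int_S\frac{\lambda_k\,\mathcal A_kF_j\,\mathcal A_kF_l}{f}\,dx,\qquad W=(\Omega+I_J/J)^{-1}.
$$

**Theorem 2.3.** *Assume (C1)–(C3). For every sufficiently large fixed $J$, we have $\sqrt{Ne^{\alpha_N}}(\widehat B-B)\to_dN(0,\Sigma_J)$, where*
$$
\Sigma_J=(G^\top WG)^{-1}G^\top W\Omega WG\,(G^\top WG)^{-1}.
$$
*The plug-in estimator of $\Sigma_J$ is consistent. If $n\varepsilon^2\to0$, the same holds with $\widetilde\Lambda=0$.*

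The proof is in Appendix A.3. The rate is that of the GMLE in the logistic case, although $H$ is now an infinite-dimensional parameter with no regularity. The covariance does not involve $\pi_N$, so down-sampling remains free.

### 2.5. The Efficiency Bound

We next ask whether any estimator does better. Say that the slopes are in *general position* if they are affinely independent or affinely span $\mathbb R^p$. We consider two settings.

- **(E1)** $\mathcal X$ is bounded and convex, $P(X\in\mathcal X)=1$, and $V$ is twice continuously differentiable. The density $f$ and all $\lambda_k$ are bounded away from zero and infinity on $\mathcal X$.
- **(E2)** $X\sim N(0,I_p)$, $\mathcal X=\mathbb R^p$, and we are in the logistic case.

The requirements on $V$ and $\lambda_k$ in (E1) hold for logistic and nested logit models. Consider the local alternatives
$$
B_N=B+u/\sqrt n,\qquad H_N=H+n^{-1/2}\sum_{l=1}^Lt_l\,\delta_{w^{(l)}},\qquad t_l\ge0,\quad w^{(l)}\in\mathbb W. \tag{8}
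$$
An estimator $T_N$ of $\ell^\top B$ is *regular* if $\sqrt n(T_N-\ell^\top B_N)$ has the same limit law under all such sequences. It may use the full data and the true $f$. Define the matrix $\mathcal I$ by
$$
u^\top\mathcal Iu=\sup_F\sum_k\int_{\mathcal X}\lambda_k\Big\{2u_k^\top F-\frac{(\mathcal A_kF)^2}{f}\Big\}dx, \tag{9}
$$
where $F$ ranges over test fields.

**Theorem 2.4.** *Assume (C1)–(C3).*

*(a) Under (E1) or (E2), $\mathcal I$ is finite and positive definite, the BME is regular, and $\Sigma_J\to\mathcal I^{-1}$ as $J\to\infty$.*

*(b) Under (E1) with slopes in general position, the limit law of every regular estimator of $\ell^\top B$ has variance at least $\ell^\top\mathcal I^{-1}\ell$.*

The proof is in Appendix A.4. Under (E1), the single identity (4) thus carries all the first-order information about $B$. Neither the discarded major observations nor knowledge of $f$ can improve on it.

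### 2.6. The Price of Allowing Competition

Suppose now that the logistic model is true, but we are unwilling to assume so. Under (E2), fix the numbers $q_k=E\lambda_k(X)$ at their true values. Any linear functional of $B$ can be written as $\theta_c=\sum_kq_kc_k^\top\beta_k$. By Theorem 2.1 of Li et al. (2025), the GMLE estimates it with asymptotic variance $\sigma_c^2=\sum_kq_k\|c_k\|^2$.

**Theorem 2.5.** *Assume (C1), (E2) and general position.*

*(a) For any $j\ne k$, put $t=\|\beta_j-\beta_k\|^2/4$. The limit law of every regular estimator of $\theta_c$ has variance at least*
$$
\sigma_c^2+\frac{\{(c_j-c_k)^\top(\beta_j-\beta_k)\}^2}{4(q_j^{-1}+q_k^{-1})(e^t-1-t)}. \tag{10}
$$

*(b) The asymptotic variance of the BME of $\theta_c$ tends to $\sigma_c^2$ as $J\to\infty$ if and only if*
$$
(c_j-c_k)^\top(\beta_j-\beta_k)=0\quad\text{for all }j,k. \tag{11}
$$

The proof is in Appendix A.5. Condition (11) says that moving each $\beta_k$ with velocity $c_k$ preserves all distances to first order. The free functionals therefore correspond exactly to the infinitesimal rigid motions of the slopes.

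For affinely independent slopes, the constraints (11) with $j<k$ are linearly independent. Hence $\mathcal I^{-1}$ exceeds the covariance of the GMLE by a positive semidefinite matrix of rank exactly $K(K-1)/2$, whatever $p$ is. With $p=512$ and $K=8$, this is 28 directions out of 4,096.

The excess is nonzero and annihilates $(q_1c_0,\dots,q_Kc_0)$ for every $c_0\in\mathbb R^p$, so it cannot be block-diagonal. Asymptotic independence across the rare classes is therefore lost.

### 2.7. Some Extensions

CASE 1. The proof of Theorem 2.3 uses only property (13) below and the fact that the weights are functions of $(X_i,R_i)_{i\le N}$. Let $\pi_N=1$, and let $\hat f$ be computed from the features with $\sup_S|\hat f/f-1|=o_p(n^{-1/2})$, as for a correct regular parametric model. Then $\gamma_i=I(X_i\in S)/\hat f(X_i)$ may replace (6). If also $Ne^{3\alpha_N}\to0$, as for $\alpha_N=-0.5\log N$, no pilot is needed. The BME then requires only sums over the rare observations and linear algebra.

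CASE 2. Theorems 2.1 and 2.5 extend to $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, by a linear change of variables. Distances between slopes are then measured by $\|\Sigma^{1/2}(\beta_j-\beta_k)\|$.

## 3. Two Worked Examples

Take $K=2$, $X\sim N(0,I_p)$ and $\beta_1=-\beta_2=(d/2)v$ for a unit vector $v$. The target is the gap $d=v^\top(\beta_1-\beta_2)$.

### 3.1. Complete Competition

Let $H$ be a point mass at $(1/2,1/2)$. Then $\lambda_1f/q_1$ is the $N(\beta_1,I_p)$ density truncated to $v^\top x\ge0$. By Appendix A.1, the three likelihood estimators of $d$ converge to $d+2\phi(d/2)/\Phi(d/2)$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. This limit tends to about $1.60$ as $d\to0$. The BME is consistent for every $d>0$.

### 3.2. No Competition

Take the logistic case with $q_1=q_2=q$, so that the GMLE of $d$ has asymptotic variance $2/q$. By (10), any regular estimator multiplies this by at least $1+t/(e^t-1-t)$, where $t=d^2/4$.

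For an upper bound, use $F=-f(x)(v^\top x)v$, cut off as in Appendix A.5. With $\xi_k=v^\top(x-\beta_k)$, we get $\mathcal A_kF/f=\xi_k^2-1\pm(d/2)\xi_k$. Dividing by $qd/2$ gives an admissible function in (18) below, with squared norm $(2/q)(1+8/d^2)$.

Table 1 evaluates these formulas. Both the risk of ignoring competition and the cost of allowing for it are largest for similar classes.

*Table 1.* Values of the formulas in Sections 3.1 and 3.2.

| True gap $d$ | 0.5 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| PMLE limit under complete competition | 1.79 | 2.02 | 2.58 | 3.28 | 4.11 |
| Lower bound on the variance ratio, any regular estimator | 32.3 | 8.35 | 2.39 | 1.36 | 1.08 |
| Upper bound on the variance ratio, BME as $J\to\infty$ | 33.0 | 9.00 | 3.00 | 1.89 | 1.50 |

## 4. Concluding Remarks

The findings of Li et al. (2025) fall into two groups. The rate $\sqrt{Ne^{\alpha_N}}$ and free down-sampling survive arbitrary extreme value dependence among the rare classes. The validity of pairwise fitting and asymptotic independence do not.

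Our results have three limitations. First, $p$ and $K$ are fixed. Second, for Gaussian features we identify the free functionals and bound the cost of the others, but we do not prove that $\mathcal I^{-1}$ is the exact bound there. Third, the fully nonparametric stages (6) and (7) are not practical in high dimension, and we report no numerical experiments.

## Impact Statement

This work is theoretical. It identifies a source of bias in the analysis of imbalanced data and gives a way to remove it.

## A. Supplementary Material

### A.1. Proof of Theorem 2.1

STEP 1. We identify the limit, which is the exponential tilt found by Owen (2007). Let $Z_i=(1,X_i^\top)^\top$. Up to a term free of $\theta$, the SPMLE criterion for class $k$, divided by $n$, is
$$
n^{-1}\sum_ia_{ik}Z_i^\top\theta-n^{-1}\sum_i(a_{ik}+a_{i0}b_i)\log(1+\varepsilon e^{Z_i^\top\theta}).
$$
The two sums have variances $O(1/n)$ and $O(1/m)$. By dominated convergence, the mean tends to
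$$
E\{\lambda_k(X)Z^\top\theta\}-Ee^{Z^\top\theta}.
$$
The PMLE is the case $\pi_N=1$. The GMLE criterion is
$$
n^{-1}\sum_i\Big\{\sum_ka_{ik}Z_i^\top\theta_k-\log\Big(1+e^{\alpha_N}\sum_ke^{Z_i^\top\theta_k}\Big)\Big\},
$$
and by the same calculation it converges to the sum of these $K$ limits.

Each limit has a unique maximizer, with slope $\beta_k^\dagger=E\{\lambda_k(X)X\}/q_k$. If concave criteria converge pointwise in probability to a function with a unique maximizer, their maximizers exist with probability tending to one and converge to it (Newey & McFadden, 1994, Theorem 2.7).

STEP 2. Fix $w$ and put $\Lambda^w=\max_kw_ke^{\beta_k^\top x}$. The cells $C_k^w$ with nonempty interior are polyhedra that tile $\mathbb R^p$. For two such cells let $\Gamma_{jk}^w$ be their common boundary, and let it be empty for other pairs.

On $C_k^w$ we have $\nabla(\Lambda^wf)=-(x-\beta_k)\Lambda^wf$. The divergence theorem gives
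$$
\int(x-\beta_k)\lambda_k^wf\,dx=\sum_{j\ne k}\frac{\beta_k-\beta_j}{\|\beta_k-\beta_j\|}\int_{\Gamma_{jk}^w}\Lambda^wf\,d\sigma.
$$
The surface integrals are symmetric in $(j,k)$ and bounded uniformly in $w$. Integrating against $H$ proves (3). Consequently,
$$
\sum_kq_k\beta_k^\top(\beta_k^\dagger-\beta_k)=\sum_{j<k}\omega_{jk}\|\beta_j-\beta_k\|^2,
$$
so all biases vanish if and only if all $\omega_{jk}$ vanish.

If $w$ is a vertex, there is only one cell. Otherwise, since the slopes are distinct, no cell fills $\mathbb R^p$, and some $\Gamma_{jk}^w$ has positive surface measure. Thus all $\omega_{jk}$ vanish exactly when $H$ is carried by the vertices. ∎

### A.2. Proof of Theorem 2.2

The function $\Lambda^w$ is locally Lipschitz, with gradient $\sum_k\lambda_k^w\beta_k$ almost everywhere. Integrating by parts and then against $H$ gives (5), which is the weak form of (4).

If $B+u$ solves (5) for the same functions $\lambda_k$, then $\sum_k\lambda_ku_k=0$ almost everywhere on $\mathcal X$. Condition (C3) gives $u=0$. In the logistic case (C3) holds because distinct exponentials are linearly independent on open sets.

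Now let the slopes be affinely independent. Suppose that $\sum_kz_k\lambda_k=0$ almost everywhere on $\mathcal X$, with $z\neq0$. After a change of sign, $A=\{k:z_k>0\}$ is nonempty. By affine independence, there are $v\in\mathbb R^p$ and $\kappa\in\mathbb R$ with $\beta_k^\top v=\kappa+I(k\in A)$.

Let $t>0$ and fix $w$. A class in $A$ that wins at $x$ also wins at $x+tv$. A class outside $A$ that wins at $x+tv$ also wins at $x$. Hence
$$
e^{-\kappa t}\lambda_k(x+tv)\ge e^t\lambda_k(x)\quad(k\in A),\qquad e^{-\kappa t}\lambda_k(x+tv)\le\lambda_k(x)\quad(k\notin A).
$$
Multiply by $z_k$ and sum. For almost every $x\in\mathcal X$ with $x+tv\in\mathcal X$, this gives
$$
0\ge(e^t-1)\sum_{k\in A}z_k\lambda_k(x).
$$
Letting $t\downarrow0$ along a sequence shows that $\lambda_k=0$ almost everywhere on $\mathcal X$ for $k\in A$. This is a contradiction. ∎

### A.3. Proof of Theorem 2.3

Let $\mathcal H$ be the Hilbert space of $\psi=(\psi_1,\dots,\psi_K)$ with inner product $\langle\psi,\psi'\rangle=\sum_k\int\psi_k\psi_k'\lambda_kf\,dx$. Define
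$$
\Delta_N(\psi)=n^{-1/2}\sum_{i,k}\big[a_{ik}\psi_k(X_i)-E\{a_{ik}\psi_k(X_i)\}\big].
$$
Its variance is at most $\|\psi\|^2$. Since $P(Y\ne0)\to0$, dominated convergence and the Lindeberg–Feller theorem give $\Delta_N(\psi)\to_dN(0,\|\psi\|^2)$. By linearity, the convergence is joint for finitely many $\psi$. For a test field $F$, put $\psi_k^F=\mathcal A_kF/f$ on the support of $F$, and zero elsewhere.

We use the following maximal inequality. For independent pairs $(\xi_i,x_i)\in\mathbb R\times\mathbb R^p$,
$$
E\sup_{C\in\mathcal C}\Big|\sum_i\big[\xi_iI(x_i\in C)-E\{\xi_iI(x_i\in C)\}\big]\Big|\le c_{p,K}\Big(\sum_iE\xi_i^2\Big)^{1/2}. \tag{12}
$$
It follows from symmetrization, Dudley's entropy bound and the uniform entropy bound for VC classes (van der Vaart & Wellner, 1996, Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.4).

Let $\mathcal F$ be generated by all $(X_i,R_i)$, and put
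$$
\rho_N=\frac{1+\varepsilon\Lambda}{1+e^{\alpha_N}\Lambda},\qquad\bar\lambda_k=\frac{\lambda_k}{1+\varepsilon\Lambda}.
$$
By (2), $P(R_i=1\mid X_i)=\pi_N\rho_N(X_i)$, and $\rho_N\to1$ uniformly on $S$. Given $\mathcal F$, the labels are independent, with $E(a_{ik}\mid\mathcal F)=R_i\varepsilon\bar\lambda_k(X_i)$. The weights are $\mathcal F$-measurable, so $E(\mu_k\mid\mathcal F)=\bar\lambda_k\nu$.

STEP 1. Write $\langle g,g'\rangle_m=m^{-1}\sum_iR_iI(X_i\in S)g_ig_i'$, identifying a function with its values at the $X_i$. We show that
$$
\|\nu-\mathrm{Leb}_S\|_{\mathcal C}=o_p(n^{-1/2}),\qquad\|\gamma-1/f\|_m=o_p(1). \tag{13}
$$

The weights $\gamma_i^*=R_iI(X_i\in S)/\{f(X_i)\rho_N(X_i)\}$ give a measure with mean $\mathrm{Leb}_S$. By (12), its distance from $\mathrm{Leb}_S$ is $O_p(m^{-1/2})$. Condition (C1) gives $m^{-1/2}\ll(mn)^{-1/4}\ll n^{-1/2}$. Thus $\gamma^*$ is feasible in (6) with probability tending to one, and the first claim follows.

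On that event, $\|\gamma\|_m\le\|\gamma^*\|_m=O_p(1)$. Let $g$ be a finite linear combination of indicators of orthants $\{x\le t\}$. Since both $\gamma$ and $\gamma^*$ are feasible, $\langle g,\gamma^*-\gamma\rangle_m=O\{(mn)^{-1/4}\}$. Therefore
$$
\|\gamma-\gamma^*\|_m^2\le2\langle\gamma^*,\gamma^*-\gamma\rangle_m\le o(1)+2\|\gamma^*-g\|_m\|\gamma-\gamma^*\|_m.
$$
Here $E\|\gamma^*-g\|_m^2\to\int_S(1/f-g)^2f\,dx$, which is arbitrarily small for a suitable $g$. Since $\|\gamma^*-1/f\|_m=o_p(1)$, the second claim follows.

STEP 2. We show that multiplication by the functions in our model preserves small discrepancies. Let $\mathcal D$ consist of the finite intersections of sets $\{v^\top x\le t\}$ and $\{v^\top x<t\}$, including $\mathbb R^p$ and $\emptyset$. Here $v$ is a coordinate vector, a difference of two true slopes, or a difference of two pilot slopes.

The family $\mathcal D$ is closed under intersection. Sets with the same $v$ are nested, so $\mathcal D\subset\mathcal C$. Although $\mathcal D$ is random, the bounds in this step hold for every realization.

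Let $[h]$ be the smallest constant such that $\|h\mu\|_{\mathcal D}\le[h]\,\|\mu\|_{\mathcal D}$ for all finite signed measures $\mu$ on $S$. Then $[hh']\le[h][h']$, and $[I_C]\le1$ for $C\in\mathcal D$. By Fubini's theorem, $[\,\cdot\,]$ satisfies the triangle inequality for integrals.

Fix a smooth compactly supported $\chi$ that equals one on $S$. For smooth $g$ and $x\in S$,
$$
g(x)=(-1)^p\int I(x\le t)\,\partial_1\cdots\partial_p(\chi g)(t)\,dt.
$$
Hence $[g]\le\|\partial_1\cdots\partial_p(\chi g)\|_{L^1}$, as in the Koksma–Hlawka inequality.

The true cells and the pilot cells belong to $\mathcal D$. By (1), it follows that $[\lambda_k]$, $[\Lambda]$ and $[\widetilde\Lambda]$ are bounded by a nonrandom constant. A geometric series gives $[(1+\varepsilon\Lambda)^{-1}]\le2$ for large $N$, so $[\bar\lambda_k]$ is also bounded. Finally, $|\int h\,d\mu|\le[h]\,\|\mu\|_{\mathcal D}\le[h]\,\|\mu\|_{\mathcal C}$.

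STEP 3. Put $r_k=\mu_k-\bar\lambda_k\nu$. We have
$$
\sum_iE\{(\gamma_ia_{ik}/n)^2\mid\mathcal F\}=O(n^{-1})\|\gamma\|_m^2.
$$
Applying (12) conditionally gives $\|r_k\|_{\mathcal C}=O_p(n^{-1/2})$. Thus (7) is $O_p(n^{-1/2})$ at the true $\Lambda$, and hence also at $\widetilde\Lambda$. By the triangle inequality,
$$
\Big\|\frac{\widetilde\Lambda-\Lambda}{(1+\varepsilon\widetilde\Lambda)(1+\varepsilon\Lambda)}\,\nu\Big\|_{\mathcal C}=O_p(n^{-1/2}).
$$
Step 2 now gives $\|(\widetilde\Lambda-\Lambda)\nu\|_{\mathcal D}=O_p(n^{-1/2})$. Since $\mu_k=r_k+\bar\lambda_k\nu$, it also gives $\|(\widetilde\Lambda-\Lambda)\mu_k\|_{\mathcal D}=O_p(n^{-1/2})$.

For smooth $g$ supported in $S$, we have the exact decomposition
$$
\begin{aligned}
\int g(1+\varepsilon\widetilde\Lambda)\,d\mu_k-\int g\lambda_k\,dx
={}&\int g\,dr_k+\varepsilon\int g\Lambda\,dr_k\\
&+\int g\lambda_k\,d(\nu-\mathrm{Leb}_S)+\varepsilon\int g(\widetilde\Lambda-\Lambda)\,d\mu_k.
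\end{aligned}\tag{14}
$$
By Step 2, (13) and $\varepsilon\to0$, the last three terms are $o_p(n^{-1/2})$. If we take $\widetilde\Lambda=0$, the last term is instead $O_p(\varepsilon)$. This is still $o_p(n^{-1/2})$ when $n\varepsilon^2\to0$.

STEP 4. The leading term in (14) satisfies
$$
\sqrt n\int g\,dr_k=n^{-1/2}\sum_i\gamma_ig(X_i)\{a_{ik}-R_i\varepsilon\bar\lambda_k(X_i)\}.
$$
Replacing $\gamma_i$ by $1/f(X_i)$ changes this by a conditionally centered term. Its conditional variance is $O(\|\gamma-1/f\|_m^2)=o_p(1)$.

After this replacement, the centering sum $n^{-1/2}\sum_iR_i\varepsilon(g\bar\lambda_k/f)(X_i)$ has variance $O(m\varepsilon^2/n)=O(\varepsilon)$. It may therefore be replaced by its mean. Taking $g=\mathcal A_kF_j$, summing over $k$ and using (5), we obtain
$$
\sqrt n\,U_j(B)=\Delta_N(\psi^{F_j})+o_p(1). \tag{15}
$$
Thus $\sqrt n\,U(B)\to_dN(0,\Omega)$. Applying (14) to the components of $F_j$ gives $\widehat G\to_pG$.

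The kernels of $G$ decrease with $J$. A vector $u$ in all of them satisfies $\sum_k\lambda_ku_k=0$ almost everywhere on $\mathcal X$, so $u=0$. Hence $G$ has full column rank for large $J$, and $\check B\to_pB$.

The matrix $\widehat\Omega$ is a polynomial in $\check B$. Its coefficients are sums of terms $n^{-1}\sum_i\gamma_i^2a_{ik}g(X_i)$, with $g$ bounded and supported in $S$. Replacing $\gamma_i^2$ by $f(X_i)^{-2}$ causes an error with conditional absolute mean $O(\|\gamma-1/f\|_m\|\gamma+1/f\|_m)=o_p(1)$. By Chebyshev's inequality, the resulting term tends to $\int_S\lambda_kg/f\,dx$. Hence $\widehat\Omega\to_p\Omega$.

The theorem now follows from (15) and
$$
\widehat B-B=-(\widehat G^\top\widehat W\widehat G)^{-1}\widehat G^\top\widehat W\,U(B).\qquad ∎
$$

### A.4. Proof of Theorem 2.4

Steps 1–4 hold under either (E1) or (E2). In both settings $\lambda_k=\partial_kV$, evaluated at $(\beta_1^\top x,\dots,\beta_K^\top x)$. Define the scores
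$$
\dot s^u_k=\lambda_k^{-1}\sum_j(\partial_j\partial_kV)\,u_j^\top x,\qquad s_k^w=\lambda_k^w/\lambda_k.
$$
Let $\mathcal T$ be the closed span of the $s^w$ in $\mathcal H$, and let $\mathcal M$ be the closed span of the $\psi^F$.

STEP 1. We expand the likelihood ratio. Under (8), $\lambda_k$ becomes $\lambda_k(1+s_{N,k}/\sqrt n)$. On $\mathcal X$ we have $|s_{N,k}(x)|\le\kappa e^{\kappa\|x\|}$ for a constant $\kappa$, and $s_N\to s=\dot s^u+\sum_lt_ls^{w^{(l)}}$ almost everywhere. The convergence therefore also holds in $\mathcal H$.

Put $\xi_i=\sum_ka_{ik}s_{N,k}(X_i)$ and $\bar\xi_i=E(\xi_i\mid X_i)$. By (2), the log-likelihood ratio is
$$
\sum_i\big\{\log(1+\xi_i/\sqrt n)-\log(1+\bar\xi_i/\sqrt n)\big\}.
$$
We have $E|\xi_i|^r=O(e^{\alpha_N})$ and $E|\bar\xi_i|^r=O(e^{r\alpha_N})$ for $2\le r\le4$. It follows that the third-order Taylor remainder is $O_p(n^{-1/2})$ and that $n^{-1}\sum_i\xi_i^2\to_p\|s\|^2$. It also follows that $n^{-1}\sum_i\bar\xi_i^2$ and $n^{-1/2}\sum_i(\bar\xi_i-E\xi_i)$ are $o_p(1)$. The log-likelihood ratio is thus
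$$
\Delta_N(s)-\|s\|^2/2+o_p(1). \tag{16}
$$

STEP 2. We prove (a). Apply (5) with $H=\delta_w$, and separately differentiate (5) with respect to $B$. This gives
$$
\langle\psi^F,s^w\rangle=0,\qquad\langle\psi^F,\dot s^u\rangle=-\sum_k\int\lambda_ku_k^\top F\,dx. \tag{17}
$$
In particular, $\mathcal M\subset\mathcal T^\perp$.

For a closed subspace $\mathcal S$ with orthogonal projection $\Pi_{\mathcal S}$, define $u^\top\mathcal I_{\mathcal S}u=\|\Pi_{\mathcal S}\dot s^u\|^2$. If $\mathcal I_{\mathcal S}$ is invertible, then
$$
\ell^\top\mathcal I_{\mathcal S}^{-1}\ell=\min\big\{\|\psi\|^2:\psi\in\mathcal S,\ \langle\psi,\dot s^u\rangle=\ell^\top u\text{ for all }u\big\}. \tag{18}
$$
The minimizer is $\Pi_{\mathcal S}\dot s^u$ with $u=\mathcal I_{\mathcal S}^{-1}\ell$. By (9) and (17), $\mathcal I=\mathcal I_{\mathcal M}$, which is finite. Next,
$$
u^\top G^\top WGu=\sup_{y\in\mathbb R^J}\{2y^\top Gu-y^\top\Omega y-\|y\|^2/J\}.
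$$
By the choice of the $F_j$, this increases to $u^\top\mathcal Iu$ as $J\to\infty$. Since $G$ eventually has full rank, $\mathcal I$ is positive definite.

By (15), $\sqrt n\,\ell^\top(\widehat B-B)=\Delta_N(\psi)+o_p(1)$ for some $\psi\in\mathcal M$. By (17), $\langle\psi,s\rangle=\ell^\top u$ for every score $s$ in Step 1. Le Cam's third lemma and (16) give regularity.

Moreover, (18) gives $\Sigma_J\succeq\mathcal I^{-1}$, while $W\Omega W\preceq W$ gives $\Sigma_J\preceq(G^\top WG)^{-1}$. Hence $\Sigma_J\to\mathcal I^{-1}$.

STEP 3. We show that a regular estimator has limiting variance at least $\ell^\top\mathcal I_{\mathcal T^\perp}^{-1}\ell$. This is the usual convolution argument for a cone of scores (van der Vaart, 1998, Chapter 25).

Fix $w^{(1)},\dots,w^{(L)}$, and let $\mathcal T_L$ be the span of their scores. Along a subsequence, $\sqrt n(T_N-\ell^\top B)$ and $\Delta_N$ converge jointly to $(T,\Delta)$ on the finite-dimensional space of scores $s$. Regularity and (16) give, for real $\tau$,
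$$
E\exp\{\mathrm i\tau(T-\ell^\top u)+\Delta(s)-\langle s,s\rangle/2\}=Ee^{\mathrm i\tau T}
$$
for all $u$ and all $t_l\ge0$. With the inner product extended bilinearly, the left side is entire in $(u,t)$. The identity therefore holds for complex $(u,t)$.

Let $\psi$ be the minimizer in (18) for $\mathcal S=\mathcal T_L^\perp\supset\mathcal M$. Take $u=-\mathrm i\tau\mathcal I_{\mathcal S}^{-1}\ell$, and choose $t$ so that $s=-\mathrm i\tau\psi$. Then
$$
Ee^{\mathrm i\tau T}=e^{-\tau^2\|\psi\|^2/2}\,Ee^{\mathrm i\tau\{T-\Delta(\psi)\}}.
$$
So the law of $T$ is a convolution with $N(0,\|\psi\|^2)$, and its variance is at least $\|\psi\|^2$. Letting the $\mathcal T_L$ increase to a dense subspace of $\mathcal T$ proves the claim.

STEP 4. For $a\in\mathbb W$, put $b(a)=\sum_ja_j\beta_j$ and $h_k^a(x)=a_ke^{b(a)^\top x}$. We show that
$$
(h_k^a/\lambda_k)_{k\le K}\in\mathcal T. \tag{19}
$$
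Thus the nuisance space contains the score of a fictitious class with slope $b(a)$, whose members receive label $k$ with probability $a_k$.

Let $A$ be the support of $a$. The case $|A|=1$ is immediate. Otherwise let $\mathcal P=\{y\in\mathbb R^A:\sum_ja_jy_j=0\}$, and write $v_j=\beta_j^\top x$.

By homogeneity, we may use unnormalized vectors $w$. For $y\in\mathcal P$ and $A'\subset A$, let $w(y,A')$ have coordinates $e^{y_j}$ on $A'$ and zero elsewhere. For $k\in A$ and almost every $x$, inclusion–exclusion gives
$$
\sum_{\emptyset\ne A'\subset A}(-1)^{|A'|+1}\lambda_k^{w(y,A')}(x)=e^{y_k+v_k}\,I\Big\{y_k+v_k=\min_{j\in A}(y_j+v_j)\Big\}. \tag{20}
$$
For $k\notin A$, the left side is zero.

Integrate the right side over $y\in\mathcal P$. The translation $y_j\mapsto y_j+v_j-a^\top v$ preserves $\mathcal P$, so the integral is
$$
e^{a^\top v}\int_{\mathcal P}e^{y_k}I\big(y_k=\min_jy_j\big)\,dy.
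$$
Use the coordinates $z_j=y_j-y_k$ for $j\in A\setminus\{k\}$. Then $y_k=-\sum_{j\ne k}a_jz_j$, and the domain is $z\ge0$. The Jacobian does not depend on $k$, because the changes between these coordinate systems have determinant $\pm1$. The last integral is therefore proportional to $\prod_{j\in A\setminus\{k\}}a_j^{-1}$, and hence to $a_k$.

So $h^a$ is a constant multiple of the integral of the nonnegative functions (20), and $h^a/\lambda\in\mathcal H$. By Fubini's theorem, every element of $\mathcal T^\perp$ is orthogonal to $h^a/\lambda$. This proves (19).

STEP 5. Assume (E1) and general position. By Step 3, part (b) follows if $\mathcal M=\mathcal T^\perp$. It remains to prove $\mathcal M^\perp\subset\mathcal T$.

The map $s\mapsto h=(\lambda_ks_k)_k$ is an isomorphism from $\mathcal H$ onto $L^2(\mathcal X;\mathbb R^K)$. Let $\mathcal T'$ be the image of $\mathcal T$. For $s\in\mathcal M^\perp$, the definition of $\psi^F$ gives
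$$
\nabla\sum_kh_k=\sum_kh_k\beta_k\quad\text{weakly on }\mathcal X. \tag{21}
$$
We must show that $h\in\mathcal T'$.

Let $a^\circ$ be the barycenter of $\mathbb W$, let $b^\circ=b(a^\circ)$, and let $D$ be the span of the differences $\beta_j-\beta_k$. Choose a linear map $\Theta:D\to\mathbb R^K$ with $\sum_k(\Theta\eta)_k=0$ and $\sum_k(\Theta\eta)_k\beta_k=\eta$.

Let $\mathcal G$ be the space of $g$ in the Sobolev space $W^{1,2}(\mathcal X)$ with $\nabla g\in D$ almost everywhere. Define the continuous linear map
$$
\Xi g=e^{b^{\circ\top}x}(a^\circ g+\Theta\nabla g)
$$
from $\mathcal G$ to $L^2(\mathcal X;\mathbb R^K)$. For small $\eta\in D$, we have $\Xi e^{\eta^\top x}=h^{a^\circ+\Theta\eta}$, which lies in $\mathcal T'$ by (19). Differentiating in $\eta$ at zero shows that $\Xi g\in\mathcal T'$ whenever $g$ is a polynomial in the projection of $x$ onto $D$.

These polynomials are dense in $\mathcal G$. Indeed, dilate $g$ about an interior point of $\mathcal X$ and mollify it. This approximates $g$ in $W^{1,2}(\mathcal X)$ by functions that are smooth on convex neighborhoods of $\overline{\mathcal X}$ and have gradients in $D$. By convexity, they depend only on the projection of $x$ onto $D$. They are then $C^1$ limits of polynomials in that projection. Hence $\Xi\mathcal G\subset\mathcal T'$.

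Now take $g=e^{-b^{\circ\top}x}\sum_kh_k$. By (21),
$$
\nabla g=e^{-b^{\circ\top}x}\sum_kh_k(\beta_k-b^\circ),
$$
so $g\in\mathcal G$. The remainder $h-\Xi g$ takes values in
$$
\mathcal Z=\Big\{z\in\mathbb R^K:\sum_kz_k=0,\ \sum_kz_k\beta_k=0\Big\}.
$$
If the slopes are affinely independent, then $\mathcal Z=\{0\}$ and we are done.

Otherwise $D=\mathbb R^p$. For $a$ near $a^\circ$ and small $z\in\mathcal Z$, we have $ze^{b(a)^\top x}=h^{a+z}-h^a\in\mathcal T'$. Here $b(a)$ ranges over a neighborhood of $b^\circ$ in $\mathbb R^p$. By differentiation, $\mathcal T'$ contains $ze^{b^{\circ\top}x}$ times any polynomial. It therefore contains every $\mathcal Z$-valued function in $L^2$, and so $h\in\mathcal T'$. ∎

### A.5. Proof of Theorem 2.5

Under (E2), we have $\lambda_k(x)f(x)=q_kf(x-\beta_k)$ and $\dot s^u_k=u_k^\top x$. Put $\ell=(q_kc_k)_k$ and $\psi_k^c=c_k^\top(x-\beta_k)$. Then $\|\psi^c\|^2=\sigma_c^2$ and $\langle\psi^c,\dot s^u\rangle=\ell^\top u$.

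PROOF OF (a). Let $\psi$ be the minimizer in (18) for $\mathcal S=\mathcal T^\perp$. By Step 3 of Appendix A.4, it suffices to bound $\|\psi\|^2$ from below.

Let $\mathcal L\subset\mathcal H$ consist of the vectors whose components are affine in $x$. It is spanned by the $\dot s^u$ and the vertex scores $s^w$. Both $\psi$ and $\psi^c$ have inner product $\ell^\top u$ with the former and zero with the latter. Hence $\psi-\psi^c\perp\mathcal L$, and
$$
\|\psi\|^2=\sigma_c^2+\|\psi-\psi^c\|^2.
$$

Let $b=(\beta_j+\beta_k)/2$. By (19), $\mathcal T$ contains the vector $s$ with components
$$
s_l=\frac{f(x-b)}{q_lf(x-\beta_l)}\quad\text{for }l\in\{j,k\},
$$
and zero otherwise. For $l\in\{j,k\}$, its projection onto $\mathcal L$ has component $q_l^{-1}\{1+(b-\beta_l)^\top(x-\beta_l)\}$. Gaussian integration gives
$$
\|s-\Pi_{\mathcal L}s\|^2=(q_j^{-1}+q_k^{-1})(e^t-1-t),\qquad\langle\psi^c,s\rangle=-\tfrac12(c_j-c_k)^\top(\beta_j-\beta_k).
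$$
Since $\psi\perp s$, we have $\langle\psi-\psi^c,\,s-\Pi_{\mathcal L}s\rangle=-\langle\psi^c,s\rangle$. The Cauchy–Schwarz inequality gives (10).

PROOF OF (b). The BME is regular, so (11) is necessary by (a). Conversely, assume (11). We first show that $c_k=c_0+Q\beta_k$ for a vector $c_0$ and a skew-symmetric matrix $Q$.

Put $\beta_k'=\beta_k-\beta_1$ and $c_k'=c_k-c_1$. By polarization, (11) gives
$$
c_j'^\top\beta_k'+c_k'^\top\beta_j'=0\quad\text{for all }j,k. \tag{22}
$$
Choose a basis of $D$ among the $\beta_j'$. Let $Q_1$ send each basis vector $\beta_j'$ to $c_j'$ and vanish on $D^\perp$. With $P$ the orthogonal projection onto $D$, put $Q=Q_1-Q_1^\top(I_p-P)$. By (22), $Q$ is skew-symmetric, and it agrees with $Q_1$ on $D$.

If the slopes are affinely independent, the basis contains every $\beta_k'$ with $k\ge2$. Otherwise $D=\mathbb R^p$, and (22) shows that $c_k'-Q\beta_k'$ is orthogonal to the basis, hence zero. In both cases the claim holds with $c_0=c_1-Q\beta_1$.

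Let $\chi$ be smooth and compactly supported, and equal to one near the origin. Put $\chi_r(x)=\chi(x/r)$ and $F=-\chi_rf(x)(c_0+Qx)$. Using $\operatorname{tr}Q=0$ and $y^\top Qy=0$ for all $y$, we find
$$
\psi^F_k=\chi_r\,c_k^\top(x-\beta_k)-(\nabla\chi_r)^\top(c_0+Qx).
$$
This tends to $\psi^c$ in $\mathcal H$ as $r\to\infty$. Thus $\psi^c\in\mathcal M$, and (18) gives $\ell^\top\mathcal I^{-1}\ell\le\sigma_c^2$. Together with part (a) and Theorem 2.4(a), this yields $\ell^\top\Sigma_J\ell\to\sigma_c^2$. ∎
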